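# A short proof of the error bounds for multi-parameter Tikhonov regularization with a roughly known noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Pereverzev bounded the error of blockwise Tikhonov regularization with parameters chosen by the balancing principle. We derive their bounds from one scalar inequality, without operator monotonicity or concavity of the index function $\Phi$. We assume a source condition with $t/\Phi(t)$ non-decreasing, and parameter grids that cover the optimal parameters. The constant $12q$ improves to $8\sqrt q$.

With $M+1\ge2$ blocks, the error bounds have the original confidence $0.95^M$ if the noise is Gaussian, if its blocks are independent, or if $M\le185$. Examples show that the original statements fail when neither the grid nor the noise is restricted.

**AMS-Classification:** 65J20, 47A52, 62G05

**Keywords:** Multi-Parameter Regularization, Balancing Principle, General Source Conditions

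## 1 Introduction

Let $A:\mathcal X\to\mathcal Y$ be an injective compact linear operator between real Hilbert spaces. The task is to estimate $x_0\in\mathcal X$ from
$$y_\xi=Ax_0+\xi ,$$
where the noise $\xi$ has mean zero and covariance operator $K_\xi^2$. Only $P_my_\xi$ is observed, with $P_m$ an orthogonal projection of rank $m$, and only an approximation $\widetilde K_\xi^2$ of the covariance is known.

We write the singular value decomposition of the discretized operator as
$$B_m=P_mA=\sum_{i=1}^m s_i\langle\varphi_i,\cdot\rangle\psi_i,\qquad s_1\ge\dots\ge s_m>0 .$$
The minimal norm solution of $B_mx=B_mx_0$ is the orthogonal projection
$$x_0^m=\sum_{i=1}^m\langle x_0,\varphi_i\rangle\varphi_i .\tag{1}$$

Bauer and Pereverzev [BP05] split the singular system into $M+1$ blocks and regularize each block with its own parameter. Their main result bounds the distance of the estimate from $x_0^m$ (Theorem 2.2 there) and from $x_0$ (Theorem 2.3 there). The proof imports three results:

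- an error estimate for Tikhonov regularization [MP03b];
- an abstract theorem on the balancing principle [PS05];
- a discretization estimate for operator monotone index functions [MP03a], [MP06].

Our aim is to prove both bounds directly. The first follows from one estimate that controls errors and increments together. The second follows from a duality argument that makes operator monotonicity unnecessary. Neither proof cites an earlier result.

Two points in the printed statements need correction. First, the parameter grid must cover the optimal parameter. This is the usual requirement for balancing rules (see [HHMP20, Section 3.2]), but [BP05] leaves it unstated. Second, the confidence $0.95^M$ is false for general noise. For $M\ge1$ we prove it for the error bounds when the noise is Gaussian, when its blocks are independent, or when $M\le185$. For Gaussian noise we also prove it for the noise-level bounds that are part of the original statement. Section 3 gives the counterexamples.

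## 2 Error bounds for the multi-parameter scheme

Fix integers $0=m_0<m_1<\dots<m_{M+1}=m$. For $n=0,\dots,M$ put $I_n=\{m_n+1,\dots,m_{n+1}\}$, and let $Q_n$ be the orthogonal projection onto $\operatorname{span}\{\psi_i:i\in I_n\}$.

The covariance assumption of [BP05] includes the inequality $\operatorname{tr}(Q_nK_\xi^2Q_n)\le d_1^2\operatorname{tr}(Q_n\widetilde K_\xi^2Q_n)$. The noise levels are
$$\delta_n=4.55\,d_1\big(\operatorname{tr}(Q_n\widetilde K_\xi^2Q_n)\big)^{1/2}>0 .$$
(The tilde is missing in formula (13) of [BP05], but the accompanying text calls for it.) We only use the consequence
$$4.55^2\,\mathbb E\|Q_n\xi\|^2\le\delta_n^2 .\tag{2}$$

The $n$-th block of the solution and its Tikhonov approximation are
$$x_0^{m_n}=\sum_{i\in I_n}\langle x_0,\varphi_i\rangle\varphi_i,\qquad
x_\alpha^{m_n}=(\alpha I+A^*Q_nA)^{-1}A^*Q_ny_\xi=\sum_{i\in I_n}\frac{s_i\langle y_\xi,\psi_i\rangle}{\alpha+s_i^2}\,\varphi_i .$$

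Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is continuous and increasing, $\Phi(0)=0$, and $t/\Phi(t)$ is non-decreasing. A function given only on $[0,b]$ can be continued by $\Phi(b)t/b$. Since $\Phi(t)\le\Phi(\alpha)$ for $t\le\alpha$ and $\Phi(t)\le\Phi(\alpha)t/\alpha$ for $t\ge\alpha$, we have
$$\boxed{\ \Phi(t)\le\Phi(\alpha)\Big(1+\frac t\alpha\Big),\qquad t\ge0,\ \alpha>0 .\ }\tag{3}$$
This is the familiar qualification inequality for Tikhonov regularization [MP03b]. It will control the discretization error as well.

Smoothness is described by
$$x_0^m=\Phi(B_m^*B_m)v,\qquad v=\sum_{i=1}^m v_i\varphi_i,\qquad \varrho_n^2=\sum_{i\in I_n}v_i^2 .$$
As in [BP05], we put $\theta(t)=\Phi(t)\sqrt t$ and $\alpha_n^{opt}=\theta^{-1}\big(\delta_n/(2\varrho_n)\big)$, which presupposes $\varrho_n>0$. Equivalently,
$$\varrho_n\Phi(\alpha_n^{opt})=\frac{\delta_n}{2\sqrt{\alpha_n^{opt}}} .\tag{4}$$

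**Lemma 2.1**
*For $0<\alpha\le\beta$,*
$$\max\big\{\|x_\beta^{m_n}-x_0^{m_n}\|,\ \|x_\beta^{m_n}-x_\alpha^{m_n}\|\big\}\le\varrho_n\Phi(\beta)+\frac{\|Q_n\xi\|}{2\sqrt\alpha}.$$

*Proof.* Let $z_i=\langle x_0,\varphi_i\rangle=\Phi(s_i^2)v_i$ and $\xi_i=\langle\xi,\psi_i\rangle$, so that $\langle y_\xi,\psi_i\rangle=s_iz_i+\xi_i$. For $i\in I_n$, the $i$-th coordinate of $x_\alpha^{m_n}-x_0^{m_n}$ is
$$-\frac{\alpha}{\alpha+s_i^2}\,z_i+\frac{s_i}{\alpha+s_i^2}\,\xi_i .\tag{5}$$
The first fraction increases with $\alpha$ and the second decreases. Two positive numbers differ by less than the larger one. Hence the $i$-th coordinates of both vectors in the lemma have modulus at most
$$\frac{\beta}{\beta+s_i^2}|z_i|+\frac{s_i}{\alpha+s_i^2}|\xi_i|\le\Phi(\beta)|v_i|+\frac{|\xi_i|}{2\sqrt\alpha},$$
by (3) and $2s_i\sqrt\alpha\le\alpha+s_i^2$. Take Euclidean norms over $I_n$. ∎

The parameters are selected from the grids $\Delta_n=\{\delta_n^2q^j:j=0,\dots,T\}$, where $q>1$. We call $\beta\in\Delta_n$ *accepted* if
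$$\|x_\beta^{m_n}-x_\alpha^{m_n}\|\le\frac{2\delta_n}{\sqrt\alpha}\qquad\text{for all }\alpha\in\Delta_n\text{ with }\alpha\le\beta .\tag{6}$$
The smallest grid point is always accepted. The rule of [BP05] takes the largest accepted point $\alpha_n^+$ and returns
$$x_+^m=\sum_{n=0}^M x_{\alpha_n^+}^{m_n}.$$
We say that the grids *cover the optimal parameters* if
$$\delta_n^2\le\alpha_n^{opt}\le\delta_n^2q^{T+1},\qquad n=0,\dots,M .\tag{7}$$

**Theorem 2.2**
*Assume (7). Whenever $\|Q_n\xi\|\le3\delta_n$ for all $n$, we have*
$$\|x_0^{m_n}-x_{\alpha_n^+}^{m_n}\|\le8\sqrt q\,\varrho_n\Phi(\alpha_n^{opt}),\qquad n=0,\dots,M,\tag{8}$$
*and*
$$\|x_0^m-x_+^m\|\le8\sqrt q\,\Big(\sum_{n=0}^M\varrho_n^2\Phi^2(\alpha_n^{opt})\Big)^{1/2}.\tag{9}$$

*Proof.* Let $\beta$ be the largest point of $\Delta_n$ not exceeding $\alpha_n^{opt}$. By (7) it exists and $\alpha_n^{opt}\le q\beta$. For $\alpha\le\beta$, equation (4) gives $\varrho_n\Phi(\beta)\le\delta_n/(2\sqrt\alpha)$, so the bound in Lemma 2.1 is at most $2\delta_n/\sqrt\alpha$.

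Thus $\beta$ is accepted, and $\beta\le\alpha_n^+$. Lemma 2.1 with $\alpha=\beta$, the test (6) for $\alpha_n^+$, and (4) now give
$$\|x_0^{m_n}-x_{\alpha_n^+}^{m_n}\|\le\|x_0^{m_n}-x_\beta^{m_n}\|+\|x_\beta^{m_n}-x_{\alpha_n^+}^{m_n}\|\le\frac{4\delta_n}{\sqrt\beta}\le8\sqrt q\,\varrho_n\Phi(\alpha_n^{opt}).$$
The blocks are orthogonal, so (9) follows. ∎

**Remark**
Showing that a reference parameter is accepted and then comparing with it is Lepskii's argument [Lep90]. For ill-posed problems see [MP03b], [PS05], [Mat06] and [HHMP20]. The abstract versions bound an increment by the sum of two errors. Lemma 2.1 bounds it directly, which is why noise up to $3\delta_n$ is allowed at no extra cost. Direct estimates of increments also appear in [HR09] and [LW23].

We now pass from $x_0^m$ to $x_0$. Put $\eta=\|(I-P_m)A\|$.

**Theorem 2.3**
*If $x_0=\Phi(A^*A)w$, then $\|x_0-x_0^m\|\le2\|w\|\Phi(\eta^2)$. If, in addition, (7) holds and $\|Q_n\xi\|\le3\delta_n$ for all $n$, then*
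$$\|x_0-x_+^m\|\le2\|w\|\,\Phi(\eta^2)+8\sqrt q\,\Big(\sum_{n=0}^M\varrho_n^2\Phi^2(\alpha_n^{opt})\Big)^{1/2}.\tag{10}$$

*Proof.* Let $e=x_0-x_0^m$. By (1), $P_mAe=0$ and $\|e\|^2=\langle e,x_0\rangle$. If $\eta=0$, then $Ae=0$ and so $e=0$. Otherwise we use
$$\|A^*Ae\|=\|A^*(I-P_m)Ae\|\le\eta^2\|e\| .$$
Applying (3) with $\alpha=\eta^2$ in an eigenbasis of $A^*A$, we obtain
$$\|e\|^2=\langle\Phi(A^*A)e,w\rangle\le\|w\|\,\Phi(\eta^2)\,\|e+\eta^{-2}A^*Ae\|\le2\|w\|\,\Phi(\eta^2)\,\|e\| .$$
This proves the first claim. Adding (9) gives (10). ∎

Since $8\sqrt q<12q$, the estimates (8) and (9) imply those of [BP05, Theorem 2.2]. The estimate (10) implies that of [BP05, Theorem 2.3] with $c=\max\{2\|w\|,8\sqrt q\}$, which depends neither on $m$ nor on the noise levels.

**Remark**
The pairing of $e$ with $x_0$ is the classical Aubin–Nitsche device. Projection estimates of this kind are known for power functions [PV90]. They are also known in variable Hilbert scales under operator monotonicity or concavity assumptions [MP03a], [MP06], [MS08]. A common route goes through the perturbation inequality $\|\Phi(U)-\Phi(V)\|\le C\Phi(\|U-V\|)$ for operator monotone functions; see, for example, [LMP18].

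Other ways around operator monotonicity are the approximate source conditions of [Hei09] and, in learning theory, the argument of [GS25], which combines an inequality of type (3) with resolvent comparisons. Here no two operators have to be compared, because $A^*A$ is already small on the single vector $e$.

**Remark**
If the constant is left unspecified, as in [BP05, Theorem 2.3], the left half of (7) can be dropped. Suppose $\alpha_n^{opt}<\delta_n^2$. Then $\varrho_n\Phi(\alpha_n^{opt})>1/2$ by (4). Using (5) and (6) with $\alpha=\delta_n^2$, the error in this block is at most $\|x_0\|+\frac32+2$. Hence (10) still holds with $8\sqrt q$ replaced by $\max\{8\sqrt q,\,2\|x_0\|+7\}$.

It remains to find the confidence. Let $E_\tau$ be the event that $\|Q_n\xi\|\le\tau\delta_n$ for all $n$. Theorems 2.2 and 2.3 apply on $E_3$. The smaller event $E_1$ is the noise-level bound (13) of [BP05]. By orthogonality it implies their bound (14), namely $\|P_m\xi\|^2\le\sum_n\delta_n^2$.

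**Theorem 2.4**
*Assume (2).*

*(a) For any noise, $\mathbb P(E_1)\ge1-(M+1)/4.55^2$ and $\mathbb P(E_3)\ge1-(M+1)/13.65^2$. In particular, $\mathbb P(E_3)\ge0.95^M$ for $1\le M\le185$.*

*(b) If the $Q_n\xi$ are independent and $M\ge1$, then $\mathbb P(E_1)\ge0.95^{M+1}$ and $\mathbb P(E_3)\ge0.95^M$.*

*(c) If $P_m\xi$ is centered Gaussian, with any correlations, and $M\ge1$, then $\mathbb P(E_3)\ge\mathbb P(E_1)\ge0.95^M$.*

*Proof.* Markov's inequality and (2) give $\mathbb P\{\|Q_n\xi\|>\tau\delta_n\}\le(4.55\tau)^{-2}$. This is less than $0.05$ for $\tau=1$ and less than $0.01$ for $\tau=3$.

(a) Take a union bound. Since $0.95^M$ is convex in $M$, the last claim need only be checked at the endpoints. For $M=1$ we have $1-2/13.65^2>0.98$. For $M=185$ we have $1-186/13.65^2>10^{-3}>0.95^{185}$.

(b) Multiply the probabilities and use $0.99^{M+1}\ge0.99^{2M}\ge0.95^M$.

(c) A centered Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. Therefore $\mathbb P\{\|Q_n\xi\|>\delta_n\}\le3/4.55^4<0.01$.

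The Gaussian correlation inequality [Roy14] states that $\mu(C\cap D)\ge\mu(C)\mu(D)$ for every centered Gaussian measure $\mu$ on $\mathbb R^m$ and all closed convex sets $C,D$ symmetric about the origin. Applying it repeatedly to the sets $\{\|Q_n\,\cdot\,\|\le\delta_n\}$ gives $\mathbb P(E_1)\ge0.99^{M+1}\ge0.95^M$. ∎

The correlation inequality serves only to extend the product bound to correlated Gaussian blocks. Parts (a) and (b) do not use it.

## 3 Examples

The following test problem shows why the printed statements need correction. It plays no role in the proofs above.

- $\mathcal X=\mathcal Y=\ell^2$ with unit vectors $e_k$, and $Ae_k=e_k/k$. The operator $P_m$ projects onto the first $m$ coordinates.
- $\Phi(t)=\sqrt t$, which meets every assumption on $\Phi$ in [BP05].
- $x_0=Aw$, where $\|w\|\le1/2$ and no coordinate of $w$ vanishes.
- The last index of block $n$ is $k_n=m_{n+1}=N+n$, with $N$ large.
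- $q=3$, $\widetilde K_\xi=K_\xi$ and $d_1=1$.

In each example the noise is scaled so that $\delta_n=1/k_n$. Then
$$\alpha_n^{opt}=\frac{\delta_n}{2\varrho_n}\ge\delta_n^2,\qquad \varrho_n\Phi(\alpha_n^{opt})=\sqrt{\varrho_n\delta_n/2},\qquad \eta=\frac1{m+1}.$$
So (7) holds for large $T$. For fixed $M$, the right-hand sides of (8)–(10) tend to zero as $N\to\infty$, whatever fixed constants are put in front.

At the grid point $\delta_n^23^j$, the $k_n$-th coordinate of the Tikhonov approximation is
$$\frac{z+k_n\xi_{k_n}}{1+3^j},\qquad z=\frac{w_{k_n}}{k_n}.\tag{11}$$

**Many dependent blocks.** Let $M+1=2500$ and $L=50/4.55>10$. Choose a block $n$ and a sign uniformly and independently, and put $\xi=\pm Le_{k_n}/k_n$. Then $\delta_n=1/k_n$ for every block, and $E_1$ never occurs.

In the chosen block, the value of (11) at any $j\ge1$ differs from its value at $j=0$ by at least $(L-\frac12)/4>2$. The test (6) therefore forces $\alpha_n^+=\delta_n^2$, and the error is at least $(L-\frac12)/2>4$. For large $N$, the error bounds of both printed theorems fail with probability one.

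**One block.** Let $M=0$. Put $\xi=\pm Le_N/N$ with total probability $1/2500$, and $\xi=0$ otherwise. The same computation shows that the bounds fail with positive probability, although $0.95^0=1$. Theorem 2.4(a) gives a confidence above $0.99$ in this case.

**Two independent blocks.** Let $M=1$. Independently for $n=0,1$, let $\xi_{k_n}$ be symmetric, with modulus $\delta_n/(4.55\sqrt{0.048})>\delta_n$ with probability $0.048$, and zero otherwise. All other noise coordinates vanish. Then $\mathbb P(E_1)=0.952^2<0.95$. So for non-Gaussian noise the printed confidence can fail for the noise-level bounds, even when it holds for the error bounds.

**Grids that miss the optimal parameter.** Fix any $M$ and let $\xi=\sum_n\pm e_{k_n}/(4.55k_n)$ with independent uniform signs. Then $E_1$ always occurs.

If $T=0$, the error in coordinate $k_n$ tends to $1/9.1$ as $N\to\infty$, by (11). The bounds tend to zero, so the right half of (7) cannot be deleted.

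If instead we fix $N$ and $T$ and replace $w$ by $\lambda w$, then (11) shows that the error grows linearly as $\lambda\to\infty$. The bounds (8) and (9) grow only like $\sqrt\lambda$. So the left half of (7) cannot be deleted from Theorem 2.2.

### 3.1 Discussion

The results compare with [BP05] as follows.

- Under the covering condition (7), all three error bounds hold with explicit constants. They require less of $\Phi$ and tolerate three times the noise level.
- For Gaussian noise, $M\ge1$ and covering grids, we obtain every conclusion of Theorems 2.2 and 2.3 of [BP05], with the printed confidence. Gaussian noise is also the setting of the experiments in that paper.
- For non-Gaussian noise, the error bounds keep the printed confidence if $M\ge1$ and the blocks are independent, or if $1\le M\le185$. The unrestricted claim is false. We have not determined the smallest $M>185$ at which it fails for the error bounds.
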